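# Normalization and the Accuracy of the Alternating Lasso in High-Dimensional Matrix-Variate Autoregressive Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The two coefficient matrices of a bilinear matrix-variate autoregression are identified only up to scale, and the normalization that removes this ambiguity is usually treated as a convention. We show that for Lasso estimation it determines the rate of convergence. We find the exact order of the smallest error over all fixed points of the alternating Lasso and all pairs of penalty levels. It depends on how unevenly the nonzero coefficients are sized, and it can be governed by the product of the two sparsities. Even when both matrices are banded and very sparse, the best fixed point can be no more accurate than unpenalized least squares. If the factors are normalized at each step, the iteration instead converges geometrically and its error is governed by the sum of the sparsities. Without normalization, it reaches this faster rate, keeps it for a while and then loses it, and we bound the length of this period from both sides. The results hold when the sample size is at least a constant multiple of the larger dimension.

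*Key words and phrases:* Alternating Lasso, Early stopping, Identification, Lower bound, Matrix time series

## 1 Introduction

Many time series arrive as a sequence of tables, such as indicators by country or measurements on a spatial grid. The matrix-variate autoregression $Y_t=AY_{t-1}B'+E_t$ of Chen, Xiao and Yang (2021) describes such data with one coefficient matrix for the rows and one for the columns. When the table is large, these two matrices need regularization themselves.

Jiang, Shen, Li and Gao (2024) proposed to estimate sparse $A$ and $B$ by alternating two Lasso regressions. They choose the two penalty levels in the first iteration and then hold them fixed, and they report that the algorithm does not converge if the levels are chosen afresh each time. Their sparse algorithm lists no rescaling step, although a normalization is requested for their banded algorithm and imposed in their simulations. Xu, Sarkar, Khare and Michailidis (2026) study the same iteration without rescaling. They prove convergence to a stationary point of the doubly penalized criterion and give upper bounds that match those for its global minimizer. In their bounds, the penalty on each factor must exceed a term involving the sparsity of the other, and the sparse case uses an incoherence condition.

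Since $(A,B)$ and $(cA,B/c)$ define the same model, rescaling appears harmless. This paper asks whether it is: *does normalizing the factors change the statistical accuracy of the alternating Lasso?*

The algebra behind the question is known. Two $\ell_1$ penalties on the factors of a product are equal at any stationary point, so only the product of the penalty levels matters. See Papalexakis, Sidiropoulos and Bro (2013), Kharratzadeh and Coates (2015), and Remark 2.5 of Xu et al. (2026). Cohen and Leplat (2024) treat general homogeneous penalties and show that the approach to this balance can be slow. Zhao and Leng (2014) penalize the product of the two $\ell_1$ norms directly. The limitations found by Oymak et al. (2015) and Richard, Obozinski and Vert (2014) concern convex relaxations, which drop the exact product structure that is enforced here. In sparse matrix denoising, normalized alternating thresholding is known to be essentially rate-optimal (Yang, Ma and Buja, 2016). To our knowledge, the estimation error forced by the balance has not been determined.

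We make three contributions. First, we find the exact order of the error of the best fixed point, for each pair of coefficient matrices satisfying a signal condition. The lower bound covers the global minimizer and every data-driven choice of penalties. Second, we prove that normalization removes the loss, with no incoherence condition. Finally, we describe the path of the unnormalized iteration, and we identify a mechanism by which retuning prevents convergence.

Section 2 sets out the model and the algorithms, Section 3 states the results, Section 4 works out examples, and Section 5 concludes. The proofs are in the Supplementary Material. For a vector or matrix, $\|\cdot\|$ is the Euclidean (Frobenius) norm, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the entrywise norms. The operator norm is $\|\cdot\|_2$. We write $x_S$ for $x$ with its entries outside $S$ set to zero, and $\|x\|_{(m)}$ for the Euclidean norm of the $m$ entries of $x$ that are largest in absolute value.

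## 2 Model and Methodology

### 2.1 Setting

We observe $Y_0,\dots,Y_T\in\mathbb R^{p_1\times p_2}$ from the stationary model
$$Y_t=A_*Y_{t-1}B_*'+E_t. \tag{2.1}$$
With $y_t=\mathrm{vec}(Y_t)$, $\varepsilon_t=\mathrm{vec}(E_t)$ and $\Phi_*=B_*\otimes A_*\neq0$, this reads $y_t=\Phi_*y_{t-1}+\varepsilon_t$. Put
$$\sigma=\|\Phi_*\|,\qquad u_*=A_*/\|A_*\|,\qquad v_*=B_*/\|B_*\|,\qquad N_i=p_i^2 .$$
The error of an estimator $\Phi$ is $\|\Phi-\Phi_*\|^2$. It does not depend on any identification convention. Under the conditions below, it is within constant factors of the excess one-step forecast risk.

### 2.2 The Alternating Lasso

Let $L(\Phi)=(2T)^{-1}\sum_{t=1}^T\|y_t-\Phi y_{t-1}\|^2$.

**Algorithm 1.** Start from $(A_0,B_0)$, with $\Phi_0=B_0\otimes A_0$. For $n=1,2,\dots$, perform the following *sweep*.

(a) $A_n=\arg\min_A\{L(B_{n-1}\otimes A)+\lambda_{1,n}\|A\|_1\}$.

(b) $B_n=\arg\min_B\{L(B\otimes A_n)+\lambda_{2,n}\|B\|_1\}$, and $\Phi_n=B_n\otimes A_n$.

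The fitted products depend on the penalties and on the scales of the factors only through the *thresholds*
$$\tau_{1,n}=\lambda_{1,n}/\|B_{n-1}\|,\qquad \tau_{2,n}=\lambda_{2,n}/\|A_n\|. \tag{2.2}$$
Rescaling a factor is therefore the same as changing the next penalty. We compare four versions.

- *Frozen:* the penalties are constant and nothing is rescaled. This is Algorithm 2 of Jiang et al. (2024) as printed, and the iteration of Xu et al. (2026).
- *Normalized:* the penalties are constant, and each factor is scaled to unit Frobenius norm before it enters the next regression. The thresholds are then constant.
- *Half-normalized:* the same, except that only $A_n$, $n\ge0$, is scaled to unit norm.
- *Retuned:* nothing is rescaled, and the penalties are reset so that the thresholds stay constant. The products $\Phi_n$ are those of the normalized version.

A pair $(A,B)$ is a *fixed point* if, for some $\lambda_1,\lambda_2\ge0$, each factor minimizes
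$$F(A,B)=L(B\otimes A)+\lambda_1\|A\|_1+\lambda_2\|B\|_1 \tag{2.3}$$
when the other is held fixed. Let $\mathcal F$ be the set of products $B\otimes A$ of all fixed points, over all $\lambda_1,\lambda_2$. It contains the product of every stationary point of (2.3). By convexity in each factor, it also contains the products of the local minimizers of $L+\mu\|A\|_1\|B\|_1$, and of $L$ under constraints $\|A\|_1\le r_1$, $\|B\|_1\le r_2$.

### 2.3 Three Rates

Let $s_1$ and $s_2$ be the numbers of nonzero entries of $A_*$ and $B_*$. Let
$$\nu_1=\|u_*\|_1^2,\qquad \nu_2=\|v_*\|_1^2,\qquad \chi=\max(s_1/\nu_1,\ s_2/\nu_2).$$
Here $\nu_i\in[1,s_i]$ is the numerical sparsity of Lopes (2013). The ratio $s_i/\nu_i$ equals one when the nonzero entries have equal magnitude, and it is large when a few of them dominate.

Put $h(x,N)=x\{1+\log(N/x)\}$ for $0<x\le N$, and $h(x,N)=N$ for $x>N$. Define
$$R_{\rm sep}=\frac{h(s_1,N_1)+h(s_2,N_2)}T,\qquad R_{\rm fix}=\frac{h(\chi\nu_1,N_1)+h(\chi\nu_2,N_2)}T,\qquad R_{\rm LS}=\frac{N_1+N_2}T .$$
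The first is the sum of the usual minimax rates of two separate sparse regressions (Raskutti, Wainwright and Yu, 2011). The last bounds the error of unpenalized least squares, up to a constant. Since $h$ is concave and nondecreasing in $x$,
$$R_{\rm sep}\le R_{\rm fix}\le\min(\chi R_{\rm sep},\ R_{\rm LS}). \tag{2.4}$$

## 3 Theoretical Properties

### 3.1 Regularity Conditions

Fix $\kappa\ge1$ and $\Lambda\ge2$. The positive constants $c$ and $C$ may change from line to line, and they depend only on $\kappa$ and $\Lambda$. The constant $K$ is sufficiently large and $\varrho_1$ is sufficiently small, in terms of $\kappa$ and $\Lambda$. The constant $C_0$ depends only on $\kappa$ and is fixed in Lemma S1.

- **A1.** The $\varepsilon_t$ are i.i.d. $N(0,\Sigma)$, where $\Sigma=\Sigma_2\otimes\Sigma_1$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.
- **A2.** $\sum_{j\ge0}\|\Phi_*^j\|_2\le\kappa$.
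- **A3.** $T\ge K(p_1+p_2)$.
- **A4.** At least half of the nonzero entries of $u_*$ have absolute value at least $KR_{\rm LS}^{1/2}/(\sigma s_1^{1/2})$. The same holds for $v_*$ with $s_2$.
- **A5.** $\|\Phi_0-\Phi_*\|\le\varrho_1\sigma$. The thresholds of the first sweep satisfy $2\tau_i^\circ\le\tau_{i,1}\le\Lambda\tau_i^\circ$, where $\tau_i^\circ=C_0[\{1+\log(N_i/s_i)\}/T]^{1/2}$.

Condition A2 is a stability condition and allows any fixed degree of persistence. Condition A4 says that the typical nonzero coefficient is detectable, and it holds for any given coefficients once $T$ is large. Summing over the large entries shows that it implies
$$\sigma\ge (K/2)(\chi R_{\rm LS})^{1/2}. \tag{3.1}$$
The first part of A5 is met by the unpenalized least-squares estimator; see (S.4). If $s_i\le N_i^{1-a}$ for a fixed $a>0$, the second part is met by thresholds of order $\{\log(p_i)/T\}^{1/2}$.

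### 3.2 Asymptotic Properties

Each statement below holds with probability tending to one as $\min(p_1,p_2)\to\infty$, uniformly over the models that satisfy its conditions. We begin with the fixed points.

**Theorem 3.1.** *Under A1–A4,*
$$cR_{\rm fix}\le\inf_{\Phi\in\mathcal F}\|\Phi-\Phi_*\|^2\le CR_{\rm fix}.$$

**Remark 3.1.** (i) The infimum may use the data and the true coefficients, so no tuning rule improves on $R_{\rm fix}$.

(ii) If $s_1/\nu_1\ge s_2/\nu_2$, the second factor is estimated as though it had $s_2\,(s_1/\nu_1)/(s_2/\nu_2)$ nonzero entries. The loss therefore comes from a mismatch in unevenness. There is none when the two ratios are comparable.

(iii) At a fixed point the thresholds are tied by $\tau_1\nu_1^{1/2}\approx\tau_2\nu_2^{1/2}$. A threshold that suppresses the noise in the even factor then forces a large one on the uneven factor, and this biases all of its small coefficients. These two effects are the noise barrier and the large signal bias of Bellec (2018). Here they act on different factors.

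The lower bound is a special case of the next result. A sweep can beat $R_{\rm fix}$ only if its two steps disagree.

**Theorem 3.2.** *Assume A1–A4. For any matrix $B_-$ and any $\lambda_1,\lambda_2\ge0$, let $(A,B)$ be the result of one sweep started from $B_-$. Put $d=\|B\otimes A-\Phi_*\|$ and $\delta=\|(B-B_-)\otimes A\|$. Then, simultaneously for all such sweeps,*
$$d+\delta\ge cR_{\rm sep}^{1/2}\qquad\text{and}\qquad d+\chi^{1/2}\delta\ge cR_{\rm fix}^{1/2}. \tag{3.2}$$

Normalization allows the two steps to disagree permanently in scale, and this restores the rate $R_{\rm sep}$.

**Theorem 3.3.** *Assume A1–A3, A5 and $\sigma\ge(K/2)R_{\rm LS}^{1/2}$. There is $\theta<1$, depending only on $\kappa$, such that the normalized and half-normalized iterations satisfy*
$$\|\Phi_n-\Phi_*\|\le C\big(\theta^n\|\Phi_0-\Phi_*\|+R_{\rm sep}^{1/2}\big) \tag{3.3}$$
*for all $n\ge1$. For the normalized iteration, $\Phi_n$ converges geometrically.*

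**Remark 3.2.** (i) The rate $R_{\rm sep}$ is reached after $O\{\log(\sigma/R_{\rm sep}^{1/2})\}$ sweeps. Under A4, the first inequality in (3.2) shows that no sweep can have a smaller order of error at both of its steps.

(ii) Under the identification $\|A\|=1$, the resulting errors of the two factors are $O(R_{\rm sep}^{1/2}/\sigma)$ and $O(R_{\rm sep}^{1/2})$, up to a common sign. For comparison, Jiang et al. (2024), who allow non-Gaussian noise, obtain the order $\{s\,p_1p_2\max(p_1,p_2)/T\}^{1/2}$ for sparsity $s$.

We finally turn to the two versions without rescaling.

**Theorem 3.4.** *Assume A1–A5.*

*(a) The frozen iteration satisfies (3.3) for $1\le n\le c\sigma/R_{\rm sep}^{1/2}$.*

*(b) The number of $n\ge1$ at which the frozen iteration has $\|\Phi_n-\Phi_*\|^2\le cR_{\rm fix}$ is at most*
$$C\chi\big(\sigma R_{\rm sep}^{1/2}+R_{\rm LS}\big)/R_{\rm fix}.$$

*(c) If $R_{\rm fix}\ge CR_{\rm sep}$, then in the retuned iteration one of $\|A_n\|$ and $\|B_n\|$ tends to zero and the other to infinity, both geometrically.*

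**Remark 3.3.** Part (c) gives a mechanism for the non-convergence that Jiang et al. (2024) report under retuning. In our retuned version the failure is harmless, because the products converge and have error $O(R_{\rm sep})$. By part (b), freezing the penalties can be the more damaging choice.

## 4 Examples

The following comparisons are computed from the theorems and involve no simulation.

### 4.1 Weak Spillovers in One Direction

Let $p_1=p_2=p$ and $\Sigma=I$, and let $k\ge2$ be a power of two dividing $p$. Let $\mathbf 1_k$ be the vector of ones and $H_k$ a Hadamard matrix. Take
$$A_*=I_{p/k}\otimes\tfrac12\big(I_k+k^{-1}\mathbf 1_k\mathbf 1_k'\big),\qquad B_*=I_{p/k}\otimes\tfrac12k^{-1/2}H_k .$$
Each row depends mainly on its own past and weakly on its neighbors, while the columns mix evenly within blocks. Both matrices are banded, and $\|\Phi_*\|_2=1/2$. Direct calculation gives
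$$s_1=s_2=\nu_2=pk,\qquad \nu_1=\frac{4pk}{k+3},\qquad \chi=\frac{k+3}4,\qquad \frac p4\le\sigma\le\frac p2 .$$
Conditions A1–A4 hold with $\kappa=2$ whenever $T\ge32K^2p$. The table shows the order of $T\|\Phi-\Phi_*\|^2$, where $a>0$ is fixed.

| Estimator | $k\le p^{1/2-a}$ | $k\asymp p^{1/2}$ |
|---|---|---|
| Unpenalized least squares (upper bound) | $p^2$ | $p^2$ |
| Best fixed point, over all penalties | $pk^2\log p$ | $p^2$ |
| Normalized iteration (upper bound) | $pk\log p$ | $p^{3/2}\log p$ |

In the last column, only a fraction of order $p^{-1/2}$ of the coefficients is nonzero. Yet no choice of penalties in (2.3) improves on the order of unpenalized least squares.

When $k\le p^{1/2-a}$, the bounds in Theorem 3.4(a) and (b) are both of order
$$n_*=\{pT/(k\log p)\}^{1/2}.$$
If $k\to\infty$, the frozen iteration thus has the fast rate for order $n_*$ sweeps. At all but $O(n_*)$ sweeps, its error is at least of order $kR_{\rm sep}$.

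### 4.2 The Two Extremes

We always have $\chi\nu_i\le s_1s_2$, and this order is attained. Let $A_*$ have one entry equal to $1$ and $s_1-1$ entries equal to $1/s_1$. Let the nonzero entries of $B_*$ have equal magnitude, small enough for A2. Then $\nu_1\le4$ and $\chi\nu_2\asymp s_1s_2$. For large $T$, every fixed point has error at least $c\,h(s_1s_2,N_2)/T$.

At the other extreme, the sparse simulations of Jiang et al. (2024) draw the nonzero magnitudes from $[1,2]$ before scaling. Then $\chi\le9/8$ by the Kantorovich inequality, so the loss in rate does not arise in that design.

## 5 Conclusion

For the alternating Lasso, the identification constraint is part of the estimator. Without it, the iteration reduces two tuning parameters to one, and the best resulting error is of order $R_{\rm fix}$. Dividing each factor by its Frobenius norm lowers the error to order $R_{\rm sep}$ at negligible cost. Our proofs assume Gaussian innovations with separable covariance, and the results on the iterations assume a start within a fixed relative distance of the truth. We have not treated group or nuclear-norm penalties, which obey the same balance.

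## Supplementary Material

### S1 Preliminaries

Write $\omega=R_{\rm LS}^{1/2}$, and let $S_1$ and $S_2$ be the supports of $u_*$ and $v_*$. Define
$$\langle\Delta,\Delta'\rangle_T=\frac1T\sum_t\langle\Delta y_{t-1},\Delta'y_{t-1}\rangle,\qquad W(\Delta)=\frac1T\sum_t\langle\varepsilon_t,\Delta y_{t-1}\rangle,$$
$$G_\Phi(\Delta)=W(\Delta)-\langle\Phi-\Phi_*,\Delta\rangle_T .$$
Then
$$L(\Phi)=L(\Phi_*)-W(\Phi-\Phi_*)+\tfrac12\|\Phi-\Phi_*\|_T^2 . \tag{S.1}$$
For $G=W$ or $G_\Phi$, write $G(A,B)=G(B\otimes A)$, and regard $G(\cdot,B)$ and $G(A,\cdot)$ as vectors of lengths $N_1$ and $N_2$. A matrix $A$ minimizes $L(v\otimes A)+\tau\|A\|_1$ if and only if
$$G_{v\otimes A}(\cdot,v)\in\tau\,\partial\|A\|_1, \tag{S.2}$$
and the same holds for the other factor.

Let $\xi_1=W(\cdot,v_*)$, $\xi_2=W(u_*,\cdot)$ and $m_i=\min(\lceil\chi\nu_i\rceil,N_i)$. Note that $s_i\le m_i\le2\chi\nu_i$. Let $J_i\subset S_i$ index the entries that meet the bound in A4, and let $z_i$ hold their signs, with zeros elsewhere. Put $\eta=(TR_{\rm sep})^{-1/4}$, which tends to zero.

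**Lemma S1.** *Under A1–A3, with $\alpha^2=1/(2\kappa)$ and $\beta^2=2\kappa^3$, the following hold with probability tending to one.*

*(E1) $\alpha\|\Delta\|\le\|\Delta\|_T\le\beta\|\Delta\|$ for every sum $\Delta$ of two Kronecker products $B\otimes A$.*

*(E2) $|W(A,B)|\le C\omega\|A\|\|B\|$ for all $A,B$.*

*(E3) $c\,h(m,N_i)\le T\|\xi_i\|_{(m)}^2\le C_0^2\,h(m,N_i)$ for $m\in\{s_i,m_i\}$ and $i=1,2$.*

*(E4) $\langle\xi_i,z_i\rangle\le\eta R_{\rm sep}^{1/2}\|z_i\|$ for $i=1,2$.*

*Proof.* Let $\Gamma=\mathbb Ey_ty_t'$ and $H=T^{-1}\sum_ty_{t-1}y_{t-1}'-\Gamma$. By A1 and A2, the covariance of the stacked vector $(y_0,\dots,y_{T-1})$ is at most $\kappa^3I$, and $\kappa^{-1}I\preceq\Gamma\preceq\kappa^3I$. Fix a small $\epsilon\le1/(2\kappa)$, to be specified below. As in Basu and Michailidis (2015), Bernstein's inequality for Gaussian quadratic forms and polarization give
$$P(|x'Hz|>\epsilon/2)\le Ce^{-cT\epsilon^2}$$
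for fixed unit vectors $x,z$.

Let $\mathcal R$ be the set of vectorized $p_1\times p_2$ matrices of unit norm and rank at most two. It has a $1/6$-net of size at most $54^{2(p_1+p_2+1)}$ (Candès and Plan, 2011, Lemma 3.1). A difference of two elements of $\mathcal R$ is a sum of two orthogonal matrices of rank at most two. Hence $M=\sup_{x,z\in\mathcal R}|x'Hz|$ is at most the maximum over the net plus $(2\sqrt2/6)M$. By A3, the event $\mathcal E=\{M\le\epsilon\}$ has probability tending to one.

Each row of a sum $\Delta$ of two Kronecker products is a multiple of an element of $\mathcal R$. On $\mathcal E$ we therefore have $|\mathrm{tr}(\Delta H\Delta')|\le\epsilon\|\Delta\|^2$, which gives (E1).

For a fixed Kronecker product $\Delta$ and real $\lambda$, the variable
$$\exp\Big\{\lambda TW(\Delta)-\tfrac12\lambda^2\sum_t\|\Sigma^{1/2}\Delta y_{t-1}\|^2\Big\}$$
has mean one. It follows that
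$$P\{W(\Delta)>x\|\Delta\|T^{-1/2},\ \mathcal E\}\le\exp\{-x^2/(2\kappa\beta^2)\}.$$
This proves (E4). A union bound over $1/4$-nets of the two unit spheres, with at most $9^{N_1+N_2}$ pairs, proves (E2).

For (E3) we complete the martingale to a Gaussian vector, a device familiar from martingale central limit theory (Dvoretzky, 1972). Take $i=1$; the other case is symmetric. We have $T^{1/2}\xi_1=\sum_tX_t'\Sigma^{-1/2}\varepsilon_t$, where the predictable matrix $X_t$ is defined by
$$X_ta=T^{-1/2}\Sigma^{1/2}(v_*\otimes a)y_{t-1}.$$
Let $V_t=\sum_{r\le t}X_r'X_r$, $V=\mathbb EV_T$ and $\bar V=V+\kappa\epsilon I$. Then $\kappa^{-2}I\preceq\bar V\preceq2\kappa^4I$. Since $\Sigma^{1/2}(v_*\otimes a)$ is a Kronecker product, $\|V_T-V\|_2\le\kappa\epsilon$ on $\mathcal E$.

Let $\ell$ be the last $t\le T$ with $V_t\preceq\bar V$, where $V_0=0$. The events $\{t\le\ell\}$ are predictable. With an independent standard Gaussian vector $g$, put
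$$U=\sum_{t\le\ell}X_t'\Sigma^{-1/2}\varepsilon_t,\qquad \tilde Z=(\bar V-V_\ell)^{1/2}g,\qquad Z=U+\tilde Z .$$
Successive conditioning gives
$$\mathbb E\exp(\mathrm ia'Z+a'\bar Va/2)=\mathbb E\exp(\mathrm ia'U+a'V_\ell a/2)=1,$$
so $Z\sim N(0,\bar V)$. On $\mathcal E$ we have $U=T^{1/2}\xi_1$, and the conditional covariance of $\tilde Z$ is at most $2\kappa\epsilon I$.

The norm $\|\cdot\|_{(m)}$ is 1-Lipschitz, and $\mathbb E\|g\|_{(m)}\asymp h(m,N_1)^{1/2}$ (Plan and Vershynin, 2013, Lemma 2.3). By Jensen's inequality, the expected norm of a centered Gaussian vector increases with its covariance. Gaussian concentration now shows that, on $\mathcal E$ and outside an event of probability $Ce^{-ch(m,N_1)}$,
$$c\,h(m,N_1)^{1/2}\le\|Z\|_{(m)}\le C\,h(m,N_1)^{1/2},\qquad \|\tilde Z\|_{(m)}\le C\{\epsilon\,h(m,N_1)\}^{1/2}.$$
These constants do not depend on $\epsilon$, and $h(m,N_1)\ge\log N_1$. Choosing $\epsilon$ small proves (E3). ∎

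The remaining arguments are deterministic on the event of Lemma S1. We record three consequences.

First, let $\Phi$ be a Kronecker product and $d=\|\Phi-\Phi_*\|$. The singular value decomposition of the rearranged matrix writes $\Phi-\Phi_*$ as a sum of two orthogonal Kronecker products. Hence
$$|W(\Phi-\Phi_*)|\le C\omega d,\qquad |G_\Phi(A,B)|\le C(\omega+d)\|A\|\|B\|. \tag{S.3}$$
With (S.1), this gives
$$L(\Phi)\ge L(\Phi_*)-C\omega^2,\qquad\text{and}\qquad L(\Phi)\le L(\Phi_*)\ \Longrightarrow\ d\le C\omega . \tag{S.4}$$

Second, let $\Phi=\hat\sigma\,v\otimes u$ with $u,v$ of unit norm and $\hat\sigma>0$, and suppose $d<\sigma$. Then $\gamma=\langle u,u_*\rangle\langle v,v_*\rangle$ is positive and $d^2\ge\sigma^2(1-\gamma^2)$. After a joint change of sign that makes $\langle u,u_*\rangle>0$,
$$|\hat\sigma-\sigma|\le d,\qquad \max(\|u-u_*\|,\|v-v_*\|)\le\sqrt2\,d/\sigma . \tag{S.5}$$

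Third, for $m\ge s_i$, let $\xi_i'$ be the restriction of $\xi_i$ to $S_i$ and its $m$ largest entries, and let $\xi_i''=\xi_i-\xi_i'$. Then $\xi_i''$ vanishes on $S_i$, it is zero if $m=N_i$, and
$$\|\xi_i'\|\le2\|\xi_i\|_{(m)},\qquad \|\xi_i''\|_\infty\le m^{-1/2}\|\xi_i\|_{(m)} . \tag{S.6}$$

### S2 Proof of Theorem 3.2

Put $\Phi=B\otimes A$, $\Phi_-=B_-\otimes A$ and $D=d+\delta$. By (2.4), we may assume $D\le\omega$. Both products are then within $D$ of $\Phi_*$, so $A$, $B$ and $B_-$ are nonzero by (3.1). Let $u,v,v_-$ be these matrices scaled to unit norm, with the common sign chosen so that $\langle u,u_*\rangle>0$. By (S.5), each is within $\sqrt2D/\sigma$ of its target. Also $\|v-v_-\|\le2\delta/\|\Phi\|\le4\delta/\sigma$.

Let $\tau_1=\lambda_1/\|B_-\|$ and $\tau_2=\lambda_2/\|A\|$. By (S.2),
$$g_1:=G_{\Phi_-}(\cdot,v_-)\in\tau_1\partial\|u\|_1,\qquad g_2:=G_\Phi(u,\cdot)\in\tau_2\partial\|v\|_1 .$$
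By (E1), (E2) and $\omega\le\sigma$,
$$\|g_i-\xi_i\|\le CD,\qquad \|g_i\|\le C\omega . \tag{S.7}$$

*Step 1: large thresholds cause bias.* By A4, the number of $j\in J_1$ at which $u_j$ does not have the sign of $u_{*,j}$ is at most
$$\|u-u_*\|^2\sigma^2s_1/(K\omega)^2\le2s_1/K^2\le|J_1|/4 .$$
Since $\|g_1\|_\infty\le\tau_1$, we get $\langle g_1,z_1\rangle\ge\tau_1|J_1|/2$. By (E4) and (S.7), the left side is at most $|J_1|^{1/2}(\eta R_{\rm sep}^{1/2}+CD)$. The same argument applies to $v$, so
$$\tau_is_i^{1/2}\le C(\eta R_{\rm sep}^{1/2}+D),\qquad i=1,2. \tag{S.8}$$

*Step 2: small thresholds admit noise.* Since $\|g_i\|_\infty\le\tau_i$, (S.7) gives
$$\|\xi_i\|_{(m)}\le\tau_im^{1/2}+CD . \tag{S.9}$$
Take $m=s_i$, sum over $i$, and use (E3) and (S.8). We obtain $cR_{\rm sep}^{1/2}\le C\eta R_{\rm sep}^{1/2}+CD$. As $\eta\to0$, the first inequality in (3.2) follows.

*Step 3: the thresholds are tied.* We have $\tau_1\|u\|_1=G_{\Phi_-}(u,v_-)$ and $\tau_2\|v\|_1=G_\Phi(u,v)$. Their difference equals $G_{\Phi_-}(u,v_--v)+\langle\Phi-\Phi_-,v\otimes u\rangle_T$. By (S.3) and (E1),
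$$\big|\tau_1\|u\|_1-\tau_2\|v\|_1\big|\le C\delta . \tag{S.10}$$
By (3.1),
$$\|u_{S_1}-u_*\|_1\le(2s_1)^{1/2}\omega/\sigma\le\nu_1^{1/2}/2,$$
$$\tau_1\|u_{S_1^c}\|_1=\langle g_1,u_{S_1^c}\rangle\le C\omega D/\sigma\le CD\chi^{-1/2}.$$
Therefore
$$\tfrac12\tau_1\nu_1^{1/2}\le\tau_1\|u\|_1\le\tfrac32\tau_1\nu_1^{1/2}+CD\chi^{-1/2},$$
and the analogous bounds hold for $v$.

Choose $i$ with $\chi\nu_i=s_i$. Combining these bounds with (S.10) and then (S.8) gives, for $j=1,2$,
$$\tau_j(\chi\nu_j)^{1/2}\le3\tau_is_i^{1/2}+C(d+\chi^{1/2}\delta)\le C\big(\eta R_{\rm sep}^{1/2}+d+\chi^{1/2}\delta\big).$$
Now apply (S.9) with $m=m_j\le2\chi\nu_j$ and sum over $j$. By (E3),
$$cR_{\rm fix}^{1/2}\le C\big(\eta R_{\rm sep}^{1/2}+d+\chi^{1/2}\delta\big).$$
Since $R_{\rm sep}\le R_{\rm fix}$ and $\eta\to0$, the second inequality follows. ∎

### S3 Proof of Theorem 3.1

A fixed point is a sweep with $\delta=0$, so the lower bound follows from Theorem 3.2.

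For the upper bound, write $R=R_{\rm fix}$. By (E3), we can choose $C_1$ with $\|\xi_i\|_{(m_i)}\le C_1R^{1/2}$ for $i=1,2$. Put
$$\mu=2C_1\{R/(\chi\nu_1\nu_2)\}^{1/2},\qquad Q(\Phi)=L(\Phi)+\mu\|\Phi\|_1 .$$
Consider a Kronecker product $\Phi$ with $d=\|\Phi-\Phi_*\|\le\sigma/(6\chi^{1/2})$. By (S.5), we can write $\Phi=\sigma(v_*+b)\otimes(u_*+a)$ with $\|a\|,\|b\|\le3d/\sigma$. In particular,
$$\|u_*+a_{S_1}\|_1\ge\nu_1^{1/2}-s_1^{1/2}\|a\|\ge\nu_1^{1/2}/2,$$
and similarly for $b$. Expand $\|\Phi\|_1=\sigma\|u_*+a\|_1\|v_*+b\|_1$ and drop the nonnegative term $\sigma\|a_{S_1^c}\|_1\|b_{S_2^c}\|_1$. This yields
$$\frac{\mu}{\sigma}\big(\|\Phi\|_1-\|\Phi_*\|_1\big)\ge C_1R^{1/2}\left\{\frac{\|a_{S_1^c}\|_1}{(\chi\nu_1)^{1/2}}+\frac{\|b_{S_2^c}\|_1}{(\chi\nu_2)^{1/2}}-2\|a\|-2\|b\|\right\}.$$

Next, $W(\Phi-\Phi_*)=\sigma\{\langle\xi_1,a\rangle+\langle\xi_2,b\rangle+W(a,b)\}$. Apply (S.6) with $m=m_1$, noting that either $m_1=N_1$ or $m_1\ge\chi\nu_1$. We get
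$$\langle\xi_1,a\rangle\le C_1R^{1/2}\big\{2\|a\|+(\chi\nu_1)^{-1/2}\|a_{S_1^c}\|_1\big\},$$
and the analogous bound for $b$. The $\ell_1$ terms cancel. By (S.1), (E1) and (E2), for large $K$,
$$Q(\Phi)-Q(\Phi_*)\ge\tfrac12\alpha^2d^2-24C_1R^{1/2}d-C(\omega/\sigma)d^2\ge\tfrac14\alpha^2d^2-24C_1R^{1/2}d .$$

Minimize $Q$ over the compact set of Kronecker products with $d\le100C_1R^{1/2}/\alpha^2$. For large $K$, this radius is at most $\sigma/(6\chi^{1/2})$ by (2.4) and (3.1). A minimizer $\hat B\otimes\hat A$ has $Q\le Q(\Phi_*)$, and hence $d\le96C_1R^{1/2}/\alpha^2$. It is therefore a local minimizer of $Q$ among all Kronecker products. Since $Q$ is convex in each factor, $(\hat A,\hat B)$ is a fixed point with $\lambda_1=\mu\|\hat B\|_1$ and $\lambda_2=\mu\|\hat A\|_1$. ∎

### S4 One Lasso Step

Define the inner-product norms $|a|_1=\|v_*\otimes a\|_T$ and $|b|_2=\|b\otimes u_*\|_T$. Let
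$$\mathsf s_i(x,x')=\min_{r\in\mathbb R}|rx-x'|_i/|x'|_i$$
be the sine of the angle between $x$ and $x'$ in $|\cdot|_i$. For $x,x'$ of unit Frobenius norm with $\langle x,x'\rangle>0$, (E1) gives $\mathsf s_i(x,x')\asymp\|x-x'\|$.

**Lemma S2.** *Let $\sigma\ge K\omega/2$. There are $\theta<1$ and $\varrho>0$, depending only on $\kappa$, with the following property. Let $v,v'$ have unit norm and lie within $\varrho$ of $v_*$, and let $\|A'-\sigma u_*\|\le\varrho\sigma$. Let $A$ minimize $L(v\otimes A)+\tau\|A\|_1$, and put*
$$\zeta=\mathrm{dist}\{G_{v'\otimes A'}(\cdot,v'),\ \tau\partial\|A'\|_1\}.$$
*Then*
$$\mathsf s_1(A,A')\le\theta\,\mathsf s_2(v,v')+C\zeta/\sigma,\qquad \|A-A'\|\le C\{\sigma\,\mathsf s_2(v,v')+\zeta\}.$$
*The same holds with the two factors exchanged.*

*Proof.* By (E1), uniformly in $x$,
$$\|v\otimes x\|_T=\{1+O(\varrho)\}|x|_1,\qquad \|x\otimes A'\|_T=\{1+O(\varrho)\}\sigma|x|_2 .$$
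With $\gamma=\|v_*\otimes u_*\|_T\in[\alpha,\beta]$, we also have $|A'|_1=\{1+O(\varrho)\}\sigma\gamma$ and $|v'|_2=\{1+O(\varrho)\}\gamma$.

Let $r$ minimize $\|(rv-v')\otimes A'\|_T$, and put $w=rv-v'$ and $a=A-rA'$. Then
$$\|w\otimes A'\|_T=\{1+O(\varrho)\}\sigma\gamma\,\mathsf s_2(v,v'). \tag{S.11}$$
So $\|w\|\le C\mathsf s_2(v,v')\le C\varrho$, which forces $r>0$ and $|r-1|\le\|w\|$. With $\Phi=v\otimes A$ and $\Phi'=v'\otimes A'$, we have $\Phi-\Phi'=v\otimes a+w\otimes A'$.

Since $r>0$, the subdifferentials of $\|\cdot\|_1$ at $A'$ and $rA'$ coincide. Monotonicity of the subdifferential and (S.2) give
$$0\le G_\Phi(a,v)-G_{\Phi'}(a,v')+\zeta\|a\|=-\langle\Phi-\Phi',v\otimes a\rangle_T+G_{\Phi'}(a,v-v')+\zeta\|a\| .$$
By (S.3), it follows that
$$\|v\otimes a\|_T^2\le|\langle w\otimes A',v\otimes a\rangle_T|+\{C(\omega+\varrho\sigma)\|v-v'\|+\zeta\}\|a\| . \tag{S.12}$$

To bound the cross term, let $w_\perp$ be the Euclidean component of $w$ orthogonal to $v$. It has the form $\tilde rv-v'$, so the choice of $r$ gives $\|w\otimes A'\|_T\le\beta\|w_\perp\|\|A'\|$. For every $x$, (E1) then gives
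$$\|w\otimes A'-v\otimes x\|_T\ge\alpha\|w_\perp\|\|A'\|\ge(\alpha/\beta)\|w\otimes A'\|_T .$$
Thus the cosine of the angle between $w\otimes A'$ and the subspace $\{v\otimes x\}$, in $\langle\cdot,\cdot\rangle_T$, is at most $\theta_0=(1-\alpha^2/\beta^2)^{1/2}$. From (S.11) and (S.12),
$$\|v\otimes a\|_T\le(\theta_0+C\varrho+C\omega/\sigma)\,\sigma\gamma\,\mathsf s_2(v,v')+C\zeta .$$
Finally,
$$\mathsf s_1(A,A')\le\frac{|a|_1}{r|A'|_1}=\{1+O(\varrho)\}\frac{\|v\otimes a\|_T}{\sigma\gamma},\qquad \|A-A'\|\le\|a\|+|r-1|\|A'\| .$$
Both claims follow with $\theta=(1+\theta_0)/2$, once $\varrho$ is small and $K$ is large. ∎

### S5 Proofs of Theorems 3.3 and 3.4

Let $\Psi_k$ be the product fitted by the $k$th Lasso step, so that $\Psi_{2n}=\Phi_n$. Let $\tau^{(k)}$ be the threshold of that step, and call it *admissible* if it lies in $[\tau_i^\circ,2\Lambda\tau_i^\circ]$ for the factor $i$ being updated. We claim that if $\tau^{(1)},\dots,\tau^{(k)}$ are admissible, then
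$$\|\Psi_k-\Phi_*\|\le C\big(\theta^k\|\Phi_0-\Phi_*\|+R_{\rm sep}^{1/2}\big). \tag{S.13}$$

By (2.2), we may take the input of each step to have unit norm. Apply Lemma S2 with $(v',A')=(v_*,\sigma u_*)$, for which $G_{v'\otimes A'}(\cdot,v')=\xi_1$. Use (S.6) with $m=s_1$. By (E3), an admissible $\tau$ satisfies $\|\xi_1''\|_\infty\le\tau$. Hence $\tau\,\mathrm{sign}(u_*)+\xi_1''\in\tau\partial\|u_*\|_1$, and
$$\zeta\le\|\xi_1'\|+\tau s_1^{1/2}\le3\tau s_1^{1/2}\le CR_{\rm sep}^{1/2}.$$
The same bound holds for the other factor.

Let $x_k$ be the sine between the output of step $k$ and its target. Let $x_0$ be the sine between $B_0$ and $v_*$, so that $x_0\le C\|\Phi_0-\Phi_*\|/\sigma$ by (S.5). Without loss of generality, $\langle B_0,v_*\rangle>0$. Lemma S2 gives
$$x_k\le\theta x_{k-1}+CR_{\rm sep}^{1/2}/\sigma ,$$
and it places the output of step $k$ within $C(\sigma x_{k-1}+R_{\rm sep}^{1/2})$ of $\sigma u_*$ or $\sigma v_*$. Since $\varrho_1$ and $R_{\rm sep}^{1/2}/\sigma\le2/K$ are small, induction shows that all inputs and outputs remain in the neighborhoods required by the lemma. Summing the recursion proves (S.13).

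*Proof of Theorem 3.3.* In the normalized version the thresholds are constant, so (S.13) holds for all $k$. In the half-normalized version, $\tau_{2,n}$ is constant and $\tau_{1,n+1}=\tau_{1,1}\|\Phi_0\|/\|\Phi_n\|$. By (S.13) and induction, the last ratio stays in $[1/2,2]$, so the thresholds remain admissible. This proves (3.3).

For convergence in the normalized version, apply Lemma S2 to the same step in two consecutive sweeps. The thresholds agree, so $\zeta=0$ by (S.2). The sine between successive versions of a factor therefore shrinks by a factor $\theta^2$ in each sweep. By the second bound of the lemma, the outputs of both steps converge geometrically. Consequently, for some $u,v$ of unit norm and some $\sigma',\sigma''>0$,
$$\Psi_{2n-1}\to\sigma'\,v\otimes u,\qquad \Psi_{2n}\to\sigma''\,v\otimes u, \tag{S.14}$$
at a geometric rate. ∎

*Proof of Theorem 3.4.* (a) In the frozen version, (2.2) gives
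$$\tau^{(k+1)}/\tau^{(k-1)}=\|\Psi_{k-1}\|/\|\Psi_k\|,\qquad k\ge2 .$$
Suppose the first $k$ thresholds are admissible. Then (S.13) gives $|\log(\|\Psi_j\|/\sigma)|\le C(\theta^j\varrho_1+R_{\rm sep}^{1/2}/\sigma)$ for $j\le k$. So $\log\tau^{(k+1)}$ differs from its value in the first sweep by at most $C\varrho_1+CkR_{\rm sep}^{1/2}/\sigma$. This is at most $\log2$ for $k\le2c\sigma/R_{\rm sep}^{1/2}$, and part (a) follows by induction.

(b) Let $n_0=\lceil C\log(\sigma/R_{\rm sep}^{1/2})\rceil$, which lies in the range of part (a) for large $K$. Both products fitted in sweep $n_0$ are within $CR_{\rm sep}^{1/2}$ of $\Phi_*$. Let $u=\pm A_{n_0}/\|A_{n_0}\|$, with the sign as in (S.5), and let $g_1$ be the corresponding vector in (S.2). By (S.3) and (S.5),
$$\tau_{1,n_0}\|u\|_1\le\tau_{1,n_0}s_1^{1/2}+\|g_1\|\,\|u-u_*\|\le CR_{\rm sep}^{1/2}.$$
Hence $\lambda_1\|A_{n_0}\|_1=\|\Psi_{2n_0-1}\|\,\tau_{1,n_0}\|u\|_1\le C\sigma R_{\rm sep}^{1/2}$, and the same bound holds for $\lambda_2\|B_{n_0}\|_1$. With (S.1), (S.3) and (S.4), we obtain
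$$F(A_{n_0},B_{n_0})-\inf F\le C\big(\sigma R_{\rm sep}^{1/2}+R_{\rm LS}\big).$$

No step of the frozen iteration increases $F$. By strong convexity, step (b) of sweep $n$ lowers it by at least $\alpha^2\delta_n^2/2$, where $\delta_n=\|(B_n-B_{n-1})\otimes A_n\|$. If $\|\Phi_n-\Phi_*\|^2\le cR_{\rm fix}$ with $c$ small, Theorem 3.2 forces $\delta_n^2\ge cR_{\rm fix}/\chi$. The number of such $n>n_0$ therefore obeys the stated bound. The first $n_0$ sweeps are absorbed into that bound, because (2.4) gives
$$n_0\le C\sigma/R_{\rm sep}^{1/2}\le C\chi\sigma R_{\rm sep}^{1/2}/R_{\rm fix}.$$

(c) The retuned and normalized versions fit the same products, so (S.14) applies. Letting $n\to\infty$ in Theorem 3.2 and using (3.3) gives
$$\chi^{1/2}|\sigma''-\sigma'|\ge cR_{\rm fix}^{1/2}-CR_{\rm sep}^{1/2}>0 .$$
Thus $\|B_n\|/\|B_{n-1}\|=\|\Psi_{2n}\|/\|\Psi_{2n-1}\|\to\sigma''/\sigma'\ne1$, while $\|A_n\|\|B_n\|\to\sigma''$. ∎
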